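# Dimension-Free Tempered Overfitting of the Gaussian Kernel SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin support vector machine (SVM) with a Gaussian kernel fits every training label. Under label noise its norm grows so fast that the usual generalization bounds are vacuous. Belkin, Ma and Mandal (2018) called for a theory of such classifiers whose constants remain meaningful at high noise. We prove a bound of this kind for uniform inputs on the sphere $\mathbb S^d$, any measurable target, any fixed bandwidth, and labels flipped with probability $\eta$. The large-sample test error tends to zero with $\eta$, uniformly in $d$. As $d\to\infty$, it is at most $\Gamma(\eta)+o(1)$, where $\Gamma$ is the reciprocal of Gardner's perceptron capacity for biased labels. This explicit function is below $1/2$ for every $\eta<1/2$, and is $O(\eta\log(1/\eta))$. The same bounds hold for the fraction of support vectors.

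## 1 Introduction

An interpolating classifier reproduces all of its training labels, including the wrong ones. Its overfitting is *benign* if its test error approaches the Bayes error, and *tempered* if the error stays larger but is controlled by the noise level (Mallinar et al., 2022; Barzilai et al., 2025).

The canonical example is the nearest neighbor rule. If labels are flipped with probability $\eta$, its error tends to $2\eta(1-\eta)$ (Cover and Hart, 1967). This guarantee does not depend on the dimension, and it beats random guessing for every $\eta<1/2$.

Much less is known about the maximum-margin kernel classifier of Boser et al. (1992). Steinwart (2001) proved it consistent for noise-free classes at positive distance. Belkin et al. (2018) observed that Gaussian kernel classifiers with zero training error predict well even under heavy noise. They also proved that the norm of such a classifier is at least of order $\exp(cn^{1/d})$, so bounds that are polynomial in the norm diverge. They noted that a useful bound would need tight constants, questioned whether complexity-based bounds of that kind exist, and pointed to the Cover–Hart theorem as a model.

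Later work concerns other regimes or other learners. Maximum-margin classifiers have been analyzed when the dimension grows with the sample size (Montanari et al., 2019; Chatterji and Long, 2021), and by methods of statistical physics (Opper and Urbanczik, 2001). In fixed dimension, several minimum-norm regressors are inconsistent (Rakhlin and Zhai, 2019; Karhadkar et al., 2026). Tempered overfitting is known for univariate ReLU networks (Kornowski et al., 2023) and Nadaraya–Watson interpolators (Barzilai et al., 2025). For the Gaussian kernel at fixed bandwidth, ridgeless *regression* is predicted to have diverging risk (Mallinar et al., 2022; Medvedev et al., 2024).

We study the Gaussian kernel SVM with uniform inputs on the sphere, the input model of Medvedev et al. (2024). Let $Z$ be standard normal, and let $\zeta$ be an independent sign with $\mathbb P(\zeta=-1)=\eta$. Define
$$\Gamma(\eta)=\min_{\tau\in\mathbb R}\ \mathbb E\,(Z-\tau\zeta)_+^2 .$$
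Our contributions are as follows; see also Table 1.

- We show that, in high dimension, a space of polynomials of dimension $(\Gamma(\eta)+o(1))n$ fits all but an $O(d^{-3d})$ fraction of $n$ noisy labels (§3.1–3.2).
- We bound the number of support vectors in terms of the dimension of such a space, with leading constant one (§3.4).
- We deduce that overfitting is at worst tempered, uniformly in $d$, and that the error is at most $\Gamma(\eta)+o(1)$ in high dimension. To our knowledge, these are the first dimension-free bounds on the large-sample error of this classifier under label noise.

| Rule | Dimension | Error as $n\to\infty$ |
|---|---|---|
| Nearest neighbor | any $d$ | $2\eta(1-\eta)$ |
| Gaussian SVM, Theorem 3(i) | $d\to\infty$ | at most $\Gamma(\eta)+o(1)$ |
| Gaussian SVM, Theorem 3(ii) | any $d$ | tends to $0$ with $\eta$, uniformly in $d$ |

*Table 1: Guarantees for interpolating classifiers.*

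## 2 Problem Statement

**Basic definitions.** Let $\nu$ be the uniform distribution on $\mathbb S^d\subset\mathbb R^{d+1}$. Fix a measurable target $h:\mathbb S^d\to\{\pm1\}$ and $0<\eta\le1/2$. The sample consists of $n$ independent copies of $(X,Y)$, where $X\sim\nu$, $Y=\zeta h(X)$, and $\zeta$ is independent of $X$. We write $\mathrm{err}(f)=\mathbb P(Yf(X)\le0)$.

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, restricted to the sphere. Its dimension $\binom{D+d}{d}+\binom{D+d-1}{d}$ is at least $2D^d/d!$, and is asymptotic to this as $D\to\infty$. Hence the degree
$$D_n(\rho)=\big\lfloor(d!\,\rho n/2)^{1/d}\big\rfloor$$
corresponds to dimension $(\rho+o(1))n$.

**Kernel SVM.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-|x-x'|^2/2\sigma^2)$. The SVM outputs $f_n=f+b$, where $(f,b)$ solves
$$\min\|f\|_{\mathcal H}\quad\text{subject to}\quad Y_i(f(X_i)+b)\ge1\ \text{ for all } i .$$
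Our results hold both for a free offset $b$ and for $b=0$. The solution is unique when both labels occur, which has probability tending to one. The support vectors are indexed by $S_n=\{i:Y_if_n(X_i)=1\}$.

**The overfitting problem.** We let $n\to\infty$ with everything else fixed.

**Definition 1 (overfitting profile).**
$$\mathcal R(d,\eta)=\sup_{\sigma,h}\limsup_{n\to\infty}\mathbb E\,\mathrm{err}(f_n),\qquad \mathcal S(d,\eta)=\sup_{\sigma,h}\limsup_{n\to\infty}\frac{\mathbb E|S_n|}{n}.$$

Deleting a point outside $S_n$ leaves the solution unchanged. The leave-one-out argument (Vapnik, 1998) therefore gives $\mathcal R\le\mathcal S$. We bound $\mathcal S$ through the following quantity.

**Definition 2 (near separability).** Let
$$V_n(\rho,A)=\min\big\{\#\{i:Y_iQ(X_i)<1\}\ :\ Q\in\mathcal P_{D_n(\rho)},\ \|Q\|_\infty\le A\big\}.$$
The triple $(d,\eta,\rho)$ is *nearly separable* if, for every $h$, there is an $A$ such that $\mathbb EV_n(\rho,A)\le2d^{-3d}n$ for all large $n$.

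## 3 Overfitting Profile of the Gaussian Kernel SVM

We treat linear classifiers first, then polynomial classifiers, and finally the Gaussian kernel. Throughout, $0<\rho<1$ and $\alpha=1/\rho$.

### 3.1 Linear Classifiers with Gaussian Features

Let $W$ be an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $N/n\to\rho$. Put $G=WW^\top$. Give the rows independent labels $\zeta_i$, distributed as above and independent of $W$. The threshold for affine separability is then $\rho=\Gamma(\eta)$ (Gardner, 1988; Candès and Sur, 2020). We need an approximate separator that can be transferred to other Gram matrices.

A *rule* is a fixed expression built from the vectors $\mathbf 1$ and $\zeta$ by linear combinations, entrywise products, and multiplication by $G$.

**Lemma 1.** *Let $\rho>\Gamma(\eta)$ and $\varepsilon>0$. There are $\tau\in\mathbb R$ and rules $c,s$ such that the rule*
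$$e=\zeta\,(\tau+Gc)-1-s^2 \tag{1}$$
*satisfies $\lim_n\mathbb E e_1^2\le\varepsilon$.*

We use state evolution for approximate message passing (Bayati and Montanari, 2011; Berthier et al., 2020), in the following form. Let $g(z,\zeta)$ be Lipschitz in $z$. Start from $c^0=m^0=\alpha^{-1/2}\mathbf 1$ and iterate
$$z^j=Gc^{j-1}-m^{j-1},\qquad m^j=g(z^j,\zeta),\qquad c^j=m^j-\alpha\,\mathbb E[g'(Z^j,\zeta)]\,c^{j-1}. \tag{2}$$
Here $(Z^j)$ is a centered Gaussian sequence independent of $\zeta$, with
$$\mathbb EZ^{i+1}Z^{j+1}=\alpha\,\mathbb EM^iM^j,\qquad M^0=\alpha^{-1/2},\qquad M^j=g(Z^j,\zeta).$$
Then the empirical law of $(z_i^1,\dots,z_i^j,\zeta_i)$ converges in probability to the law of $(Z^1,\dots,Z^j,\zeta)$, together with its second moments. This is the usual rectangular iteration with feature-side iterate $W^\top c^j$. Appendix B.1 extends the statement to polynomial $g$, with convergence of all expected moments.

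*Proof of Lemma 1.* The function $\gamma\mapsto\min_\tau\mathbb E(\gamma-\zeta(\tau+Z))_+^2$ is continuous and unbounded, and equals $\Gamma(\eta)$ at zero. Choose $\gamma>0$ where it equals $\rho$, and let $\tau$ be the minimizer. Put $u=(\gamma-\zeta(\tau+Z))_+$.

Optimality gives $\mathbb E\zeta u=0$. Gaussian integration by parts then gives $\mathbb Eu^2=\gamma\,\mathbb Eu+\mathbb P(u>0)$. Thus $g_*=\zeta u$ satisfies
$$\alpha\,\mathbb Eg_*^2=1,\qquad\alpha\,\mathbb E(g_*')^2<1,\qquad \zeta(\tau+Z+g_*)-\gamma=(\zeta(\tau+Z)-\gamma)_+ .$$
Truncating the Hermite expansion and rescaling gives a polynomial $g$, arbitrarily close to $g_*$ in $L^2$, with the first two properties. Since polynomials are dense in Gaussian $L^4$, there is also a polynomial $\bar s(Z,\zeta)$ whose square is arbitrarily close to $(\zeta(\tau+Z)-\gamma)_+$ in $L^2$.

Run (2) with this $g$. Every $Z^j$ has variance one. As in Bolthausen (2014), consider $q_j=\mathbb EZ^jZ^{j+1}$. The Hermite expansion and the inequality $1-q^l\le l(1-q)$ give
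$$1-q_{j+1}\le\alpha\,\mathbb E(g')^2\,(1-q_j),$$
so $q_j\to1$. Since $Gc^j=z^{j+1}+g(z^j,\zeta)$, the rule $\zeta(\tau+Gc^j)-\gamma-\bar s(z^j,\zeta)^2$ can be given arbitrarily small limiting second moment. Divide by $\gamma$. ∎

### 3.2 Polynomial Classifiers

At scale $n^{-1/d}$, the sample looks like a Poisson process, and polynomials of degree $D_n(\rho)$ can imitate band-limited functions.

Let $\Pi$ be a Poisson process of intensity one on $\mathbb R^d$, with independent marks $\zeta_x$. Write $\mathbb P^\circ$ and $\mathbb E^\circ$ for the law with an extra marked point at the origin. Define $\Lambda=\Lambda(\rho)$ by
$$\mathrm{vol}\,B(0,\Lambda)=(2\pi)^d\rho,$$
so that $\Lambda\asymp\sqrt d$.

Choose a smooth radial $\chi:\mathbb R^d\to[0,1]$ supported in $0.9\Lambda\le|\xi|\le\Lambda$. We require $\chi=1$ on all but an $o(1)$ fraction of $B(0,\Lambda)$ as $d\to\infty$. Let $\xi$ have density proportional to $\chi$, and set
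$$k(x)=\mathbb E\,e^{i\xi\cdot x},\qquad G=(k(x-x'))_{x,x'\in\Pi}.$$
The function $k$ is real and Schwartz, so rules can be evaluated on this matrix.

**Lemma 2.** *For every rule $u$, the limit $\lim_{d\to\infty}\mathbb E^\circ u_0$ equals $\lim_{n\to\infty}\mathbb Eu_1$ in the model of §3.1.*

Comparing polynomial iterations through graph expansions is the method of Bayati et al. (2015) and Wang et al. (2024). Here, Lemmas 1 and 2 give a band-limited function that misclassifies a small constant fraction of $\Pi$. The next theorem reduces this fraction much further.

**Theorem 1.**
1. *If $\Gamma(\eta)<\rho<1$, then $(d,\eta,\rho)$ is nearly separable for all large $d$.*
2. *For every $\rho\in(0,1)$, there are $\eta_0>0$ and $d_0$ such that $(d,\eta,\rho)$ is nearly separable whenever $\eta\le\eta_0$ and $d\ge d_0$.*

The idea is to repair each violated point by adding a translate of $k$. The violated set depends on the geometry of the sample, so these corrections need not cancel elsewhere. We create cancellation by starting with slightly too many points and deleting a few at random in each round. A surviving point receives the correction it needs. A deleted point receives a large correction of the opposite sign, which makes the expected correction zero. The proof is in Appendices C and D.

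### 3.3 Limitations of Approximate Separation

The SVM must fit every label. We handle the last $\delta n$ points with polynomials that vanish on them, and these have degree about $D_n(\delta)$. Degrees add under multiplication, so $\delta$ enters the final bound through $\delta^{1/d}$.

Even $\delta=2^{-d}$ would therefore cost a factor that is at least exponential in $d$. This is why moment comparison alone is insufficient, and why Definition 2 asks for a fraction of order $d^{-3d}$.

### 3.4 Gaussian Kernel SVM

#### 3.4.1 From Polynomials to Support Vectors

We truncate the Taylor features of the kernel (Cotter et al., 2011). Kumar et al. (2021) used this truncation to pin down a Gaussian kernel classifier with a number of boundary points governed by the dimension of a polynomial space. We use the same dimension count to limit how many random points can lie on the margin.

**Theorem 2.** *Fix $d,\eta,\sigma,h$, and $\rho,\delta,A>0$. Then*
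$$\limsup_n\frac{\mathbb E|S_n|}{n}\le\big(\rho^{1/d}+140\,d\,\delta^{1/d}\big)^d+\limsup_n\mathbb P\big(V_n(\rho,A)>\delta n\big).$$

The proof is in Appendix E.

#### 3.4.2 Bounding the Error

**Theorem 3.**

*(i) For every $\eta\in(0,1/2]$,*
$$\limsup_{d\to\infty}\mathcal R(d,\eta)\le\limsup_{d\to\infty}\mathcal S(d,\eta)\le\Gamma(\eta).$$

*(ii) As $\eta\to0$, we have $\sup_d\mathcal R(d,\eta)\le\sup_d\mathcal S(d,\eta)\to0$.*

*Moreover, $\Gamma(\eta)<1/2$ for $\eta<1/2$, and $\Gamma(\eta)\le2\eta\log(1/\eta)+\frac32\eta$.*

*Proof.* Suppose that $(d,\eta,\rho)$ is nearly separable. Theorem 2 with $\delta=(2d^{-3})^d$ and Markov's inequality give
$$\mathcal S(d,\eta)\le(\rho^{1/d}+280\,d^{-2})^d+2^{1-d}. \tag{3}$$
The right side tends to $\rho$ as $d\to\infty$. With the first part of Theorem 1, this proves (i).

For (ii), fix $\rho$. By (3) and the second part of Theorem 1, there are $\eta_0,d_1$ such that $\mathcal S(d,\eta)\le2\rho$ for $\eta\le\eta_0$ and $d\ge d_1$.

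For $d<d_1$, approximate $2h$ in $L^1(\nu)$ by a fixed polynomial. For a suitable $A$ and every $\rho'>0$, this gives $V_n(\rho',A)\le2\eta n$ with probability tending to one. Theorem 2 yields $\mathcal S(d,\eta)\le2(140d)^d\eta$. Hence $\limsup_{\eta\to0}\sup_d\mathcal S(d,\eta)\le2\rho$, and $\rho$ was arbitrary.

Finally, $\mathbb E(Z-\tau\zeta)_+^2$ equals $1/2$ at $\tau=0$, and its derivative there is negative when $\eta<1/2$. For $\tau\ge0$ it is at most $\frac12e^{-\tau^2/2}+\eta(1+\tau^2)$. Take $\tau^2=2\log(1/\eta)$. ∎

**Numerical example.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The minimizer solves $(1-2\eta)(\varphi(\tau)-\tau\Phi(-\tau))=\eta\tau$, and then $\Gamma(\eta)=\eta+(1-2\eta)\Phi(-\tau)$.

| $\eta$ | 0.01 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| $\Gamma(\eta)$ | 0.052 | 0.256 | 0.375 | 0.447 |
| Nearest neighbor | 0.020 | 0.180 | 0.320 | 0.420 |

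## 4 Conclusion

For uniform inputs on the sphere, the hard-margin Gaussian SVM obeys a dimension-free guarantee of Cover–Hart type. In high dimension it beats random guessing at every noise level below $1/2$.

We do not prove a matching lower bound. Since $\Gamma$ is the exact threshold for Gaussian features, we conjecture equality in Theorem 3(i). The limit in $n$ is taken before the limit in $d$, and we give no rate in either. Dimension-free bounds for general input densities also remain open.

## References

- D. Barzilai, G. Kornowski, O. Shamir. Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv:2502.07480, 2025.
- M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
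- M. Belkin, S. Ma, S. Mandal. To understand deep learning we need to understand kernel learning. *ICML*, 2018.
- R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- B. Boser, I. Guyon, V. Vapnik. A training algorithm for optimal margin classifiers. *COLT*, 1992.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.
- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- A. Cotter, J. Keshet, N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.
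- T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- E. Gardner. The space of interactions in neural network models. *J. Phys. A*, 1988.
- K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.
- J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 1998.
- G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. *NeurIPS*, 2023.
- A. Kumar, H. Zhang, A. Singla, Y. Chen. The teaching dimension of kernel perceptron. *AISTATS*, 2021.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
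- M. Medvedev, G. Vardi, N. Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality. *NeurIPS*, 2024.
- A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.
- M. Opper, R. Urbanczik. Asymptotic universality for learning curves of support vector machines. *NIPS*, 2001.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *JMLR*, 2001.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024.

## A List of Appendices

- Appendix B proves Lemma 2 and local estimates for the Poisson model.
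- Appendix C repairs the violated points by random thinning.
- Appendix D transfers the result to the sphere and proves Theorem 1.
- Appendix E proves Theorem 2.

In Appendices B and C, constants may depend on $\rho$, on the rules, and on the thinning parameter, but not on $d$ or $\eta$. A quantity is *negligible* if it is $O(d^{-m})$ for every fixed $m$. In Appendices D and E, $d$ is fixed and constants may depend on it.

## B Graph Expansions

The Fourier transform $\hat k(\omega)=\int k(x)e^{-i\omega\cdot x}dx$ equals $\alpha_d\chi(\omega)$, where $\alpha_d\to\alpha$. For large $d$, therefore,
$$|k|\le k(0)=1,\qquad 0\le\hat k\le2\alpha,\qquad \hat k(0)=0,\qquad\|k\|_2^2\le2\alpha. \tag{4}$$

Every rule is a linear combination of sums
$$u_x=\sum_{\phi:\ \phi(\mathrm{root})=x}\ \prod_{vw\in E(T)}G_{\phi(v)\phi(w)}\prod_{v\in U}\zeta_{\phi(v)} .$$
Here $T$ is a rooted tree, $U\subset V(T)$, and $\phi$ maps vertices to sample points. Group the maps by which vertices coincide. Each group corresponds to a connected quotient multigraph $H=(V,E)$. The marks contribute an expected factor of absolute value at most one, which is the same in both models.

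By the multivariate Mecke formula (Last and Penrose, 2017), the expected sum over distinct Poisson points is the corresponding Lebesgue integral. These integrals converge absolutely because $k\in L^1\cap L^\infty$.

### B.1 Proof of Lemma 2

Call $H$ a *cactus* if every edge lies on exactly one cycle, counting loops and double edges as cycles. We show that, in both models, the limiting weight of $H$ is $\alpha^{|V|-1}$ for a cactus and zero otherwise.

**Gaussian features.** Let $W_v$ be independent rows of $W$. By Wick's formula, $\mathbb E\prod_{vw\in E}\langle W_v,W_w\rangle$ is a sum over pairings of the half-edges at each vertex. A pairing splits $E$ into closed trails and contributes $N^{\#\mathrm{trails}-|E|}$.

Edge-disjoint closed trails are independent in the cycle space, so there are at most $|E|-|V|+1$ of them. If equality holds, every cycle is a union of trails, and hence is a single trail. Thus equality occurs for exactly one pairing if $H$ is a cactus, and for none otherwise. Multiplying by the $(1+o(1))n^{|V|-1}$ choices of indices proves the claim.

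**Poisson model.** Choose a spanning tree. Write every other edge as $\mathbb Ee^{i\xi\cdot(x_v-x_w)}$, using independent copies of $\xi$. Integration from the leaves gives the weight
$$\mathbb E\prod_{\text{tree edges } b}\hat k(\omega_b).$$
Here $\omega_b$ is a signed sum of the frequencies whose fundamental cycles contain $b$. There are three cases.

- An empty sum gives $\hat k(0)=0$.
- A sum with one term gives $\hat k(\omega_b)\to\alpha$ in probability.
- A sum with two or more terms has squared length at least $(1.62-o(1))\Lambda^2$ with probability tending to one, because independent directions are asymptotically orthogonal. Then $\hat k(\omega_b)=0$.

Every tree edge lies on exactly one fundamental cycle precisely when $H$ is a cactus. Bounded convergence finishes the proof. ∎

**State evolution for polynomial $g$.** The Gaussian calculation shows that the entries of every rule have bounded moments of all orders. Let $g_R$ be $g$ with its first argument clipped to $[-R,R]$, and run (2) with $g_R$. As $R\to\infty$, the covariances and coefficients converge to those for $g$.

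By induction on $j$, the normalized Euclidean distances between the two sets of iterates tend to zero in probability, as $n\to\infty$ and then $R\to\infty$. For $z^j$ this uses $\|G\|=O(1)$ in probability. For $m^j$, the entrywise differences tend to zero in empirical measure, and their squares are uniformly integrable. The latter follows from bounded fourth moments for $g$, and from state evolution for $g_R$.

The empirical laws for $g$ therefore converge as stated. Bounded moments give convergence of expectations of polynomials.

### B.2 Local Estimates

Set
$$R_0=d^{1/20},\qquad\mu=\max\Big\{2^{-d},\sup_{|x|\ge R_0/2}|k(x)|\Big\},$$
$$a(x)=k(x)^2\,\mathbf 1\{|x|\ge R_0\},\qquad\tilde k(x)=k(x/2)^2 .$$
The function $\tilde k$ is nonnegative and has integral at most $2^{d+1}\alpha$. It is the characteristic function of a distribution on $B(0,\Lambda)$.

**Lemma 3.** *The number $\mu$ is negligible. For at most seven points with mutual distances at least $d^{-3}$, the least eigenvalue of $(\tilde k(x-x'))$ is at least $d^{-O(1)}$.*

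*Proof.* Condition on $|\xi|\asymp\sqrt d$. A coordinate of $\sqrt d\,\xi/|\xi|$ has density proportional to $(1-z^2/d)_+^{(d-3)/2}$. For fixed $m$ and large $d$, the $m$-th derivative of this density has $L^1$ norm at most $C_m$. Integration by parts gives $|k(x)|\le C'_m|x|^{-m}$, so $\mu$ is negligible.

By the Schur product theorem, it suffices to prove the second claim for $k$ at the halved points $x_j$. These lie in a seven-dimensional subspace. The projection of $\xi$ onto it has density bounded below by a constant on the unit ball. It therefore suffices to bound from below the $L^2$ norm on that ball of
$$F(\omega)=\sum_jw_je^{i\omega\cdot x_j}.$$

Fix $j$ with $|w_j|$ maximal. For each $l\ne j$, choose $v_l$ in the subspace with $|v_l|\le1/12$ and $|e^{iv_l\cdot x_j}-e^{iv_l\cdot x_l}|\ge cd^{-3}$. Applying the operators $F\mapsto F(\cdot+v_l)-e^{iv_l\cdot x_l}F$ leaves only the $j$-th term, with modulus at least $c'd^{-18}|w_j|$. The norm of the result on the ball of radius $1/2$ is at most $2^6$ times the norm of $F$ on the unit ball. ∎

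**Lemma 4.** *Let $H=(V,E)$ be connected, and fix the position of one vertex $v_0$. Give weights $a_v\in L^2$ to a set $U$ of other vertices. Then*
$$\Big|\int\prod_{vw\in E}k(x_v-x_w)\prod_{v\in U}a_v(x_v)\prod_{v\ne v_0}dx_v\Big|\le(2\alpha)^{|V|}\prod_{v\in U}\|a_v\|_2 .$$

*Proof.* Expand the edges outside a spanning tree as above, and fix their frequencies. This puts a plane wave at each vertex. Integrate from the leaves toward $v_0$.

A subtree with $m$ vertices and no weights produces a plane wave of amplitude at most $(2\alpha)^m$. Any other subtree produces a function whose $L^2$ and $L^\infty$ norms are both at most $(2\alpha)^m\prod\|a_v\|_2$, with the product over its weights.

For the induction, estimate one factor at the top vertex in $L^2$, choosing its weight if it has one. Estimate the other factors in $L^\infty$. By (4), convolution with $k$ maps $L^2$ into both $L^2$ and $L^\infty$ with norm at most $2\alpha$. ∎

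**Lemma 5.** *Let $u$ be the square of a rule. For large $d$, each of the following has $\mathbb P^\circ$-probability at least $1-e^{-d^2}$:*

1. $u_0\le d^{C}$.
2. $\sum_{x\in\Pi}a(x)u_x\le2\alpha\,\mathbb E^\circ u_0+2\mu^{1/4}$.
3. *The matrix $B=\big(\sqrt{a(x)}\,k(x-x')\big)_{x,x'\in\Pi}$ has operator norm at most $\mu^{1/4}$.*

*Proof.* For $l\ge1$, we have $\|a^l\|_1\le2\alpha\mu^{l-1}$ and $\|a^l\|_2\le2\alpha\mu^l$. Consider a connected quotient carrying $l$ factors of $a$ in total.

If one vertex is fixed at the origin, Lemma 4 bounds the integral by $C^{|V|}\mu^l$; recall that $a(0)=0$. If all vertices are integrated and $l\ge1$, integrate a weighted vertex last. This gives $C^{|V|}\mu^{l-1}$.

A product of $m$ tree sums has at most $(Cm)^{Cm}$ quotients. Take $m=2d^2$. Then $\mathbb E^\circ u_0^m\le(Cm)^{Cm}$, and Markov's inequality proves the first claim.

For the second, write the sum as $F_0+F_1$, where $F_1$ contains the terms with some vertex at the origin. All quotients in $F_1^m$ are connected through the origin, so
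$$\mathbb E^\circ F_1^m\le(Cm)^{Cm}\mu^m .$$
Also $\mathbb EF_0=\|a\|_1\mathbb E^\circ u_0$. Integrals factor over connected components, so the $l$-th cumulant of $F_0$ is the sum over connected quotients. It has absolute value at most $(Cl)^{Cl}\mu^{l-1}$. Central moments involve only cumulants with $l\ge2$, whence
$$\mathbb E(F_0-\mathbb EF_0)^m\le(Cm)^{Cm}\mu^{m/2}.$$
Apply Markov's inequality to both terms, using that $\mu$ is negligible.

Finally, $\mathrm{tr}(BB^\top)^m$ is a sum over maps of a $2m$-cycle carrying $m$ factors of $a$. Its expectation is at most $(Cm)^{Cm}\mu^{m-1}$. It dominates $\|B\|^{2m}$, which proves the third claim. ∎

## C Repair by Random Thinning

Let $\mathcal B(\rho,A)$ consist of the functions
$$x\mapsto\mathrm{Re}\int_{|\xi|\le\Lambda(\rho)}e^{i\xi\cdot x}\,d\mathfrak m(\xi),$$
where $\mathfrak m$ is a complex measure of total variation at most $A$. Call $(d,\eta,\rho)$ *locally separable* if, as $L\to\infty$ and uniformly over Borel sets $\Omega\subset B(0,L)$,
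$$\mathbb E\min_{f\in\mathcal B(\rho,L^{d+1})}\#\{x\in\Pi\cap\Omega:\zeta_xf(x)<1\}\le d^{-3d}\,\mathrm{vol}\,\Omega+o(L^d). \tag{5}$$

**Lemma 6.** *Fix $\rho$, $t\in(0,1/4]$, and a rule $e$ of the form (1). There is a $d_0$, independent of $\eta$, with the following property. If $d\ge d_0$ and $\mathbb E^\circ e_0^2\le(t\rho/48)^2$, then $(d,\eta,\rho/(1-2t))$ is locally separable.*

Repairing violated constraints in rounds appears in Kim and Roche (1998), where each round uses fresh coordinates. Here the fresh randomness comes from deleting points.

*Proof.* Points can leave the construction in two ways. A *deleted* point is removed from the sample, independently of everything else. An *abandoned* point stays in the sample unless it is later deleted, and we count it as an error. A point of $\Pi\cap\Omega$ is *active* if it has been neither deleted nor abandoned.

Join points of the original process at distance less than $R_0$, and call the components *blocks*. A point is *isolated* if its block is a singleton. Put $\varepsilon_0=t^2/(768\alpha)$.

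**Step 1: exceptional points.** Abandon $y$ unless all of the following hold, where $B_y$ is the matrix of Lemma 5 centered at $y$.

- (a) $|e_y|\le d^C$, $\ \sum_xa(x-y)\le3\alpha$, $\ \sum_xa(x-y)e_x^2\le\varepsilon_0$, and $\|B_y\|\le\mu^{1/4}$.
- (b) The block of $y$ has at most seven points, and no other point is within $d^{-3}$ of $y$.
- (c) $\sum_x\tilde k(x-y)\le43\mu$, where $x$ ranges over all other blocks of size between two and seven.

By Lemma 5, (a) fails with probability at most $4e^{-d^2}$.

A ball of radius $r$ has volume at most $(Cr/\sqrt d)^d$. A block with eight or more points places seven other points within $7R_0$ of $y$. Hence (b) fails with probability at most $(Cd^{-3.15})^d+(Cd^{-3.5})^d$.

Each block contributes at most $7\mu$ to the sum in (c). If (c) fails, the sum of $\prod_{l=1}^7\tilde k(x_l-y)$ over ordered tuples from seven distinct such blocks is therefore at least $\mu^7$. Each $x_l$ has a partner within distance $R_0$, and the fourteen points are distinct. By the Mecke formula and Markov's inequality, (c) fails with probability at most
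$$\big(\mu^{-1}\|\tilde k\|_1\,\mathrm{vol}\,B(0,R_0)\big)^7\le(Cd^{-3.15})^d .$$

**Step 2: isolated points.** Let $J=\lceil4\log_2d\rceil$, and define
$$t_j=2^{-j}t,\qquad\theta_j=2^{-j-2},\qquad\gamma_j=1-\sum_{i<j}\theta_i\ge\tfrac12,\qquad\varepsilon_j=16^{-j}\varepsilon_0 .$$
For $j\le J+1$, all these numbers are at least $d^{-O(1)}$. Start from
$$F_0=\tau+\sum_{x\in\Pi}c_xk(\cdot-x).$$

At the start of round $j\in\{0,\dots,J\}$, let $I$ be the set of active isolated points, and put $r_x=(\gamma_j-\zeta_xF_j(x))_+$. We maintain, for every active $y$,
$$r_y\le d^C+jd^2,\qquad\sum_{x\in I}a(x-y)r_x^2\le\varepsilon_j. \tag{6}$$
This holds initially by (a), because (1) gives $r_x\le|e_x|$.

Delete each remaining point independently with probability $t_j$. Put $\kappa_x=1$ if $x$ survives, and $\kappa_x=1-1/t_j$ otherwise. These variables have mean zero and variance at most $1/t_j$. Set
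$$F_{j+1}=F_j+\sum_{x\in I}\kappa_x\zeta_xr_xk(\cdot-x),\qquad \Delta_y=\sum_{x\in I\setminus\{y\}}\kappa_x\zeta_xr_xk(y-x).$$
A surviving point $y\in I$ has new residual at most $(|\Delta_y|-\theta_j)_+$. The residual of any other active point increases by at most $|\Delta_y|$.

Condition on the past. For active $y$, the summands of $\Delta_y$ are independent, centered, and uniformly negligible. By (6), their total variance is at most $\varepsilon_j/t_j$. Thus $\mathbb E\Delta_y^4\le4(\varepsilon_j/t_j)^2$, and Bernstein's inequality gives $\mathbb P(|\Delta_y|>d^2)\le e^{-d^2}$.

Next consider
$$U_y=\Big(\sum_{x\in I}a(x-y)(|\Delta_x|-\theta_j)_+^2\Big)^{1/2}.$$
Since $(|z|-\theta)_+\le z^2/(4\theta)$,
$$\mathbb EU_y^2\le\frac{3\alpha\,\varepsilon_j^2}{4t_j^2\theta_j^2}=\frac{\varepsilon_{j+1}}4 .$$

The function $U_y$ is convex in $(\kappa_x)$. Its Lipschitz constant is at most $(\|B_y\|+\mu)\max_{x\in I}r_x$, which is negligible. A convex $\mathsf L$-Lipschitz function of independent variables, each confined to an interval of length $w$, exceeds its mean by $z$ with probability at most $\exp(-z^2/2\mathsf L^2w^2)$ (Boucheron et al., 2013, Theorem 6.10). Taking $w=1/t_j$ and $z=\frac12\sqrt{\varepsilon_{j+1}}$ gives
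$$\mathbb P(U_y^2>\varepsilon_{j+1})\le e^{-d^2}.$$
Abandon $y$ if $U_y^2>\varepsilon_{j+1}$ or $|\Delta_y|>d^2$. This restores (6).

In round $J$, also abandon $y$ if $|\Delta_y|>\theta_J$. Since $\varepsilon_J/(t_J\theta_J^2)\le2^{-J}\le d^{-4}$, Bernstein's inequality bounds this probability by $e^{-d^2}$. Every active isolated point now has margin at least $1/2$.

**Step 3: the other blocks.** In each non-singleton block, choose coefficients on its active points so that
$$\sum_xw_x\tilde k(y-x)=\zeta_y\big(\tfrac12-\zeta_yF_{J+1}(y)\big)_+$$
at each of its active points $y$. By (b), (6), and Lemma 3, we have $|w_x|\le d^{O(1)}$. Add all these functions to $F_{J+1}$.

By (c), the effect of other blocks on any active point is negligible. All active points therefore have margin at least $1/4$. The expected number of abandoned points is at most
$$\big((Cd^{-3.15})^d+O(\log d)\,e^{-d^2}\big)\mathrm{vol}\,\Omega\le\tfrac12d^{-3d}\,\mathrm{vol}\,\Omega .$$

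**Step 4: truncation and scaling.** Fix $d$ and let $L\to\infty$. Drop the terms with $|x|>2L$ from $F_0$. The expected maximal change on $B(0,L)$ is at most
$$\mathbb E^\circ|c_0|\int_{|x|>2L}\ \sup_{|z|\ge|x|/2}|k(z)|\,dx=o(1).$$
The expected sum of the absolute values of all remaining coefficients is $O(L^d)$.

With probability $1-o(1)$, eight times the resulting function thus lies in $\mathcal B(\rho,L^{d+1/2})$ and has margin at least one at every active point. By Cauchy–Schwarz, the complementary event contributes $o(L^d)$ expected errors.

The undeleted points form a marked Poisson process of intensity $\prod_j(1-t_j)\ge1-2t$. Thin it further to intensity $1-2t$, and rescale space to make the intensity one. This replaces $\rho$ by $\rho/(1-2t)$ and at most doubles the number of errors per unit volume. Hence (5) holds. ∎

## D From Euclidean Space to the Sphere

Project a cubical grid radially from the boundary of a cube. For every small $r$, this partitions $\mathbb S^d$ into cells of diameter at most $r$ and measure at least $cr^d$. The points within distance $\beta r$ of another cell have total measure $O(\beta)$.

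**Lemma 7.** *If $(d,\eta,\rho)$ is locally separable and $\rho'>\rho$, then $(d,\eta,\rho')$ is nearly separable.*

*Proof.* Put $D=D_n(\rho)$ and $\lambda=\Lambda/D$. The identity $\mathrm{area}(\mathbb S^d)\,\mathrm{vol}\,B(0,1)=2(2\pi)^d/d!$ gives
$$n\lambda^d/\mathrm{area}(\mathbb S^d)\to1 .$$
Fix a large $L$, and use the partition with $r=L\lambda$.

**Local polynomials.** Choose a point $v$ in each cell. Map the cell into $v^\perp\cong\mathbb R^d$ by
$$x\mapsto u=(x-\langle x,v\rangle v)/\lambda .$$
Its image $\Omega$ lies in $B(0,L)$. As $n\to\infty$, the mapped sample points with marks $\zeta_i$ are within total variation $o(1)$ of $\Pi\cap\Omega$, uniformly over cells. Their number has bounded second moment, so (5) applies to them up to an additive $o(1)$.

Take a minimizer $f$ for these points, with measure $\mathfrak m$, and set
$$Q_v(x)=\mathrm{Re}\int\big(\langle x,v\rangle+i\langle x,\xi\rangle/\Lambda\big)^D\,d\mathfrak m(\xi).$$
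Since $\xi\perp v$ and $|\xi|\le\Lambda$, we have $\|Q_v\|_\infty\le L^{d+1}$. On the cell, the expression in parentheses is $1+i\xi\cdot u/D+O(D^{-2})$. Hence $Q_v(x)=f(u)+o(1)$ there.

**Gluing.** Let $m=\lfloor DL^{-1/3}\rfloor$. Consider the Jackson kernel, which is proportional to
$$\big(\sin(m\vartheta/2)/\sin(\vartheta/2)\big)^{4d+6},$$
where $\vartheta$ is geodesic distance. Normalize it to have integral one. It is a nonnegative polynomial of degree at most $(2d+3)m$, and its mass beyond distance $\vartheta$ is $O((m\vartheta)^{-3d-6})$.

Let $\psi_v$ be its convolution with the indicator of the cell of $v$. Then $\psi_v\ge0$ and $\sum_v\psi_v=1$. Put $Q=\sum_v\psi_vQ_v$.

At points of the cell of $v$ farther than $L^{2/3}\lambda$ from all other cells, we have $1-\psi_v=O(L^{-d-2})$, and so $|Q-Q_v|=O(1/L)$. The remaining points have measure $O(L^{-1/3})$. There are $O(n/L^d)$ cells. For large $L$ and then large $n$, it follows that
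$$\mathbb E\#\{i:\zeta_iQ(X_i)<\tfrac12\}\le\tfrac32d^{-3d}n .$$

Finally, approximate $3h$ in $L^1(\nu)$ by a fixed polynomial $\tilde h$ with $\nu(h\tilde h<2)\le\frac12d^{-3d}$. The product $\tilde hQ$ is bounded independently of $n$, and has at most $2d^{-3d}n$ expected violations. Its degree is at most $D_n(\rho')$ when $L$ and then $n$ are large. ∎

*Proof of Theorem 1.* For the first part, choose $\rho_0>\Gamma(\eta)$ and $t\in(0,1/4]$ with $\rho_0/(1-2t)<\rho$. Lemmas 1 and 2 provide a rule satisfying the hypothesis of Lemma 6 at $\rho_0$ for all large $d$. Apply Lemmas 6 and 7.

For the second part, take $\rho_0=\rho/3$, $t=1/4$, $\tau=1$ and $c=s=0$. Then $e=\zeta-1$ and $\mathbb E^\circ e_0^2=4\eta$. Lemma 6 applies to all sufficiently small $\eta$ with the same $d_0$, and Lemma 7 finishes the proof. ∎

## E Gaussian Kernel SVM

We first record a standard Remez-type estimate.

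**Lemma 8.** *For $D\ge1$ and nonzero $P\in\mathcal P_D$,*
$$\nu\big(|P|\le\varepsilon\|P\|_\infty\big)\le C\varepsilon^{1/(4D)} .$$

*Proof.* Normalize $\|P\|_\infty=1$. On a great circle through a maximizer of $|P|$, write $|P|=c\prod_l|e^{i\vartheta}-z_l|$, with at most $2D$ factors. Since $c\prod_l(1+|z_l|)\ge1$,
$$|P|\ge\prod_l\frac{|e^{i\vartheta}-z_l|}{1+|z_l|}\ge\prod_l\Big|\sin\frac{\vartheta-\arg z_l}2\Big| .$$
Hölder's inequality gives $\int|P|^{-1/(4D)}d\vartheta\le C$. Integrate over the great circles and apply Markov's inequality. ∎

*Proof of Theorem 2.* Set
$$\ell=D_n(\delta)+1,\qquad D=D_n(\rho)+2\ell,\qquad K=D_n(\rho)+140\,d\,\ell .$$
All three are of order $n^{1/d}$, and $\dim\mathcal P_\ell>\delta n$.

**Step 1: an exact separator.** Use the partition of Appendix D with $r=n^{-2/d}$. Condition on the cells containing the sample points and on their labels. The points remain independent, with densities at most $Cn^2/\eta$ relative to $\nu$.

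Call $E\subset[n]$ *admissible* if $|E|\le\delta n$ and some $Q_0\in\mathcal P_{D_n(\rho)}$ with $\|Q_0\|_\infty\le A$ satisfies $Y_iQ_0\ge1/2$ throughout the cell of $X_i$, for every $i\notin E$. Admissibility depends only on the conditioned data.

By Bernstein's derivative inequality, such polynomials vary by $O(n^{-1/d})$ on a cell. For large $n$, an admissible set therefore exists whenever $V_n(\rho,A)\le\delta n$. Suppose one exists, and fix $E$ and $Q_0$ as functions of the conditioned data.

For each $j\in[n]$, choose $q_j\in\mathcal P_\ell$ with $\|q_j\|_\infty=1$ that vanishes on $\{X_i:i\in E\setminus\{j\}\}$. Make this choice a measurable function of those points. Then $q_j$ is independent of $X_j$. By Lemma 8, with probability $1-O(1/n)$,
$$|q_j(X_j)|\ge n^{-16\ell}\quad\text{for all } j .$$
Define
$$Q=4n^{64\ell+1}Q_0\sum_{j\notin E}q_j^2+\sum_{j\in E}Y_j\frac{q_j^2}{q_j(X_j)^2}\ \in\mathcal P_D .$$
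For $i\in E$, we have $Q(X_i)=Y_i$. For $i\notin E$, we have $Y_iQ(X_i)\ge2n^{32\ell+1}-n^{32\ell+1}\ge1$. Also $\|Q\|_\infty\le(4A+1)n^{64\ell+2}$.

**Step 2: truncating the SVM.** On the sphere, the kernel equals
$$\sum_j\pi_j\langle x,x'\rangle^j,\qquad\pi_j=e^{-\sigma^{-2}}\sigma^{-2j}/j! .$$
A monomial of degree $j$ thus has $\mathcal H$-norm at most $\pi_j^{-1/2}$.

The harmonic extension of $Q$ has degree at most $D$ and is bounded by $\|Q\|_\infty$ on the unit ball. Expanding it in Chebyshev polynomials on an inscribed cube bounds the sum of its absolute monomial coefficients by $C^D\|Q\|_\infty$. Since $Q$ is feasible, the SVM solution satisfies
$$\|f\|_{\mathcal H}\le C^D\sqrt{D!}\,\|Q\|_\infty .$$

Let $P\in\mathcal P_K$ be $f_n$ with the Taylor features of degree above $K$ removed. Since $\sum_{j>K}\pi_j\le C^K/K!$, Cauchy–Schwarz gives
$$\log\|f_n-P\|_\infty\le64\,\ell\log n-\tfrac12(K-D)\log D+O(n^{1/d}).$$
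Here $K-D\ge138\,d\,\ell$ and $\log D=d^{-1}\log n+O(1)$. For large $n$, therefore,
$$\|f_n-P\|_\infty\le\varepsilon:=n^{-\ell}.$$

**Step 3: counting support vectors.** We return to the unconditioned sample and use a compression argument (Littlestone and Warmuth, 1986). On the event above, the polyhedron
$$\big\{P\in\mathcal P_K:\ Y_iP(X_i)\ge1-\varepsilon\ \text{ for all } i,\quad Y_iP(X_i)\le1+\varepsilon\ \text{ for } i\in S_n\big\}$$
is nonempty. A minimal face is an affine subspace defined by at most $\dim\mathcal P_K$ equations of the form $P(X_i)=\pm1\pm\varepsilon$. Let $P_*$ be its element of least $L^2(\nu)$ norm. Every support vector lies in
$$T(P_*)=\{x:|P_*(x)-1|\le\varepsilon\ \text{ or }\ |P_*(x)+1|\le\varepsilon\}.$$
When both labels occur, $P_*$ takes both signs.

There are at most $5^n$ ways to choose the indices and right-hand sides of the equations. Fix one choice. Its least-norm solution $P_*$, if it exists, depends only on the chosen points. If $P_*$ takes both signs, then $\|P_*\pm1\|_\infty\ge1$, and Lemma 8 gives
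$$\nu(T(P_*))\le C\varepsilon^{1/(4K)}\le n^{-c}$$
for some $c>0$.

For fixed $\beta>0$, the probability that $P_*$ takes both signs and at least $\beta n$ other points lie in $T(P_*)$ is thus at most $2^nn^{-c\beta n}$. This remains $o(1)$ after a union bound over the $5^n$ choices.

Outside an event of probability $\mathbb P(V_n(\rho,A)>\delta n)+o(1)$, we conclude that $|S_n|\le\dim\mathcal P_K+\beta n$. Finally,
$$\frac{\dim\mathcal P_K}{n}\to\big(\rho^{1/d}+140\,d\,\delta^{1/d}\big)^d .$$
Letting $\beta\to0$ completes the proof. ∎
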